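\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\e{\mathbf{e}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\eps{\varepsilon}
\def\la{\lessapprox}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal rates for polynomial argmin approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A polynomial argmin approximates a function $f(x)$ of $n$ variables by the minimizer in $y$ of a polynomial $p(x,y)$. Henrion, Korda and Lasserre asked for its worst-case rate of convergence and for a comparison with manifold widths. We determine this rate, up to subpolynomial factors, for Lipschitz functions, first-order Sobolev functions and functions of bounded variation. The result covers every dimension, every pair of degrees in $x$ and $y$ (both at least two), and minimization to any fixed positive relative tolerance. For total degree $d$ the rate is $d^{-\theta_n+o(1)}$ with $\theta_n=1+1/(n+\lfloor n^2/4\rfloor)$, which is strictly faster than Jackson's rate $d^{-1}$. For $n=1$ the exponent of the manifold width is attained for all pairs of degrees. For $n\ge2$ it is attained exactly when one of the two degrees is subpolynomial in the other. The upper bounds also hold for exact minimization, and for $n=1$ so does the matching lower bound.
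\end{abstract}

\maketitle

\section{Introduction}

Polynomials approximate discontinuous functions poorly, and the usual remedies begin by locating the discontinuities. An alternative, developed in \cite{marx} and \cite{hkl}, is to approximate $f:\X\to\Y$ by the \emph{polynomial argmin}
\begin{equation}\label{argmin}
x\mapsto\arg\min_{y\in\Y}p(x,y),
\end{equation}
where $p$ has degree $d$ in $x\in\R^n$ and degree $m$ in $y\in\R$. This function can jump, and evaluating it is a univariate problem.

How accurate can \eqref{argmin} be on a standard class of functions? For functions with one derivative there are two natural benchmarks. Polynomials of degree $d$ are a special case of \eqref{argmin}, and they give the error $1/d$. On the other hand, $p$ has about
\[
N:=d^nm
\]
coefficients, and the best error of a continuous method with $N$ parameters, the \emph{manifold width}, is of order $N^{-1/n}$ \cite{dhm,siegel}; see also \cite{cdpw}. In their concluding section, Henrion, Korda and Lasserre \cite{hkl} ask for the optimal rates of \eqref{argmin} and for their relation to this width. They conjecture an improvement over polynomials for discontinuous functions. We show that in general the answer is given by neither benchmark.

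\subsection*{Contribution}
Let $\X=[0,1]^n$ and $\Y=[-2,2]$. For $1\le q\le\infty$, let $\cW_q$ be the set of $f:\X\to[-1,1]$ with $\sum_i\|\partial_if\|_{L^q}\le1$. For $q=1$ the derivatives may be measures. Thus $\cW_\infty$ is a Lipschitz ball, and $\cW_1$ is a ball of functions of bounded variation, which may jump along hypersurfaces.

Let $\cP_{d,m}$ be the space of real polynomials of \emph{bidegree} at most $(d,m)$, that is, of total degree at most $d$ in $x$ and degree at most $m$ in $y$. For a relative tolerance $0\le\eta<1$, put
\[
v_p(x)=\min_{y\in\Y}p(x,y),\qquad
\cA_p^\eta(x)=\{y\in\Y:\ p(x,y)\le v_p(x)+\eta|v_p(x)|\}.
\]
The set $\cA_p^0(x)$ is the exact argmin. The worst-case error is
\[
\cE_q^\eta(d,m)=\sup_{f\in\cW_q}\ \inf_{p\in\cP_{d,m}}\ \Big\|\max_{y\in\cA_p^\eta(\cdot)}|y-f(\cdot)|\Big\|_{L^q(\X)}.
\]
Finally, with $a,b$ ranging over nonnegative integers, define
\begin{equation}\label{Phi}
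\Phi(d,m)=\frac1d\ \max_{a+b=n}\ \min\Big\{m^{-1/(n+ab)},\ (d/m)^{1/(b+1)}\Big\}.
\end{equation}

\begin{thm}\label{main}
Let $n\ge1$, $1\le q\le\infty$ and $\gamma>0$. There are $C=C(n,\gamma)$ and $c=c(n)>0$ such that for all $d,m\ge2$:
\begin{itemize}
\item[(a)] $\cE_q^\eta(d,m)\le CN^\gamma\,\Phi(d,m)$ for $0\le\eta<1$;
\item[(b)] $\cE_q^\eta(d,m)\ge c\,\Phi(d,m)/\log^{n+1}(N/\eta)$ for $0<\eta<1$;
\item[(c)] $\cE_q^0(d,m)\ge c\,N^{-1/n}/\log^{n+1}N$.
\end{itemize}
\end{thm}

Hence $\cE_q^\eta=\Phi\,N^{o(1)}$ for every fixed $\eta\in(0,1)$, and even when $\log(1/\eta)=N^{o(1)}$. Up to factors $N^{o(1)}$, this has the following consequences.

\begin{itemize}
\item For $m\le d$ the error is $d^{-1}m^{-1/(n+\lfloor n^2/4\rfloor)}$. With total degree $d$, the rates for $n=1,2,3,4$ are
\[
d^{-2},\qquad d^{-4/3},\qquad d^{-6/5},\qquad d^{-9/8}.
\]
\item Jumps cost nothing: the $L^1$ rate for bounded variation equals the uniform rate for Lipschitz functions.
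\item For $n=1$ the error is $1/(dm)$, also when $\eta=0$. The manifold width is attained however the degrees are allocated.
\item For $n\ge2$ the width is attained if and only if $\min(d,m)=N^{o(1)}$. Indeed, the term $a=0$ of \eqref{Phi} is $N^{-1/n}$, and the term $a=1$ exceeds it by a power of $\min(d,m)$. For $n=2$ the error is $\min\{d^{-1}m^{-1/3},(dm)^{-1/2}\}$.
\end{itemize}

The conjectured improvement over polynomials also holds at an equal number of coefficients. For example, for bivariate functions of bounded variation and the $L^2$ norm, the argmin achieves $N^{-1/2}$, while polynomials cannot do better than $N^{-1/4}$ (Proposition~\ref{easy}).

\medskip
\noindent{\bf Prior work and novelty.}
The closest quantitative result that we know is that of Marx, Pauwels, Weisser, Henrion and Lasserre \cite{marx}. They take for $p$ a regularized Christoffel--Darboux polynomial, computed from moments. They obtain the $L^1$ rates $d^{-1/2}$ for Lipschitz functions and $d^{-1/4}$ for univariate functions of bounded variation. The paper \cite{hkl} allows general $p$, and gives exact representations of certain piecewise polynomials and a semidefinite program for fitting samples. Qualitative universality of argmin models is proved in \cite{florence}. Our subject is best approximation. We know of no earlier bound for these classes that improves on Jackson's exponent, and of no lower bound beyond parameter counting.

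The upper bound uses polynomial partitioning \cite{gk}, Demailly's approximation of plurisubharmonic functions \cite{demailly} and Newman's rational approximation \cite{newman}. Its main new step shows that the cells of a polynomial partition of a thin neighborhood of a Lipschitz graph are typically short in the $y$ direction. The lower bound applies Warren's counting method \cite{warren} after restricting $p$ to an algebraic curve that crosses the graph many times, almost vertically.

\subsection*{Outline}
Section~\ref{sec:explicit} gives explicit constructions when one degree equals two. Section~\ref{sec:upper} proves Theorem~\ref{main}(a), and Section~\ref{sec:lower} proves (b) and (c). Section~\ref{sec:end} lists what remains open.

\section{Explicit approximants}\label{sec:explicit}

\subsection*{Notation and definitions}
We write $z=(x,y)$, and $\e$ for the unit vector in the $y$ direction, which we call vertical. The maximum norm is $|\cdot|$ and the Euclidean norm is $\|\cdot\|$. Distances and Lipschitz constants refer to the former. Positive constants $c,C$ depend only on $n$ and, in Section~\ref{sec:upper}, on $\gamma$. The relation $U\asymp V$ means $cV\le U\le CV$.

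A \emph{rational function} always has a denominator that is positive on $\R^{n+1}$, and its bidegree bounds those of the numerator and the denominator. Each $f\in\cW_q$ is extended to $\R^n$ by reflection and cut-off, so that $|f|\le1$ and $\|Df\|_q\le C$. Since $\eta<1$,
\begin{equation}\label{neg}
v_p(x)<0\quad\Longrightarrow\quad p(x,y)<0\ \text{ for all }y\in\cA_p^\eta(x).
\end{equation}

\begin{prop}\label{easy}
For $d,m\ge2$ and $0\le\eta<1$ we have $\cE_q^\eta(d,m)\le C\min\{d^{-1},m^{-1/n}\}$. If $n\ge2$ and $f\in\cW_1$, some $p\in\cP_{2,m}$ achieves the error $Cm^{-1/n}$ even in $L^{n/(n-1)}$.
\end{prop}

\begin{proof}
If $p=(y-h(x))^2$, every $y\in\cA^\eta_p(x)$ satisfies $|y-f(x)|\le3|h(x)-f(x)|$. Jackson's theorem gives the bound $C/d$.

Next, let $B_1,\dots,B_J$ be open Euclidean balls, with centers $\xi_j$ and radii $r_j$, that cover almost all of $\X$. Let $y_j\in\Y$ be distinct, with Lagrange polynomials $\ell_j$, and put
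\[
p(x,y)=M\prod_j(y-y_j)^2+\sum_j\ell_j(y)^2\,\frac{\|x-\xi_j\|^2}{r_j^2}-1\ \in\ \cP_{2,2J}.
\]
Then $p(x,y_j)<0$ on $B_j$. Given $\tau>0$, take $M$ large. Every point of $\X\times\Y$ where $p<0$ then satisfies $|y-y_j|\le\tau$ and $x\in(1+\tau)B_j$ for some $j$. Use \eqref{neg}, let $\tau\to0$, and let $y_j$ tend to the mean $f_{B_j}$. The infimum of the $L^q$ errors is at most the $\ell^q$ norm of the numbers $\|f-f_{B_j}\|_{L^q(B_j)}$. Balls of radius $\asymp m^{-1/n}$ centered on a grid and the Poincar\'e inequality give the bound $Cm^{-1/n}$.

For the last claim we choose the balls adaptively, in the spirit of \cite{cdpx}. Let $q=n/(n-1)$ and $J\ge2$. The measure $\nu=|Df|+dx|_{\X}$ has no atoms. Around each point of $\X$ take the largest open ball of $\nu$-measure at most $1/J$. Its closure has measure at least $1/J$. By Besicovitch's covering theorem, at most $CJ$ of these closures cover $\X$. The Sobolev--Poincar\'e inequality gives $\|f-f_B\|_{L^q(B)}\le C/J$ for each ball. The total error is at most $CJ^{1/q-1}=CJ^{-1/n}$.
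\end{proof}

By comparison, polynomials of degree $D$ approximate a step across a hyperplane with $L^q$ error of order $D^{-1/q}$. For $q=n/(n-1)$ and $N\asymp D^n$ coefficients this is $N^{-(n-1)/n^2}$, against $N^{-1/n}$ for the argmin.

\section{The upper bound}\label{sec:upper}

We cover the graph of $f$ by small cubes and cut their union into about $N$ cells of equal mass. A cell may be long and may leave the neighborhood of the graph. We therefore assign one cube to each cell, and make $p$ negative only where the cell is close to its cube. The difficulty is to show that the pieces retained still project onto all of $\X$.

\subsection{Three lemmas on polynomials}
The first lemma is a multidegree form of familiar bounds; compare \cite{bb}.

\begin{lem}\label{count}
Let $P\ne0$ be a real polynomial on $\R^j$, $j\le n+1$, of degree at most $D_i\ge1$ in $z_i$.
\begin{itemize}
\item[(i)] The set $\{P>0\}$ has at most $C\prod D_i$ bounded components.
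\item[(ii)] If $H\ne0$ has degree at most $\alpha D_i$ in $z_i$, where $\alpha\le1$, then $\{H=0\}$ meets at most $C\alpha\prod D_i$ components of $\{P\neq0\}$.
\end{itemize}
\end{lem}

\begin{proof}
We use the multihomogeneous B\'ezout theorem: $j$ equations, the $l$-th of degree at most $\alpha_lD_i$ in $z_i$, have at most $j!\prod\alpha_l\prod D_i$ nondegenerate solutions. For (i), a small generic linear perturbation of $P$ is a Morse function with a local maximum in every bounded component.

For (ii), choose $R$ large and then a small regular value $\delta>0$ of $H^2$. Every component in question meets $\Sigma=\{H^2=\delta\}$ inside $\{\|z\|<R\}$. A small generic linear perturbation $F$ of $P^2(R^2-\|z\|^2)$ is Morse on $\Sigma$, and $F|_\Sigma$ has a local maximum in each such component. A critical point with $\partial_lH\ne0$ is a nondegenerate solution of
\[
H^2=\delta,\qquad \partial_lH\,\partial_iF=\partial_iH\,\partial_lF\quad(i\neq l).\qedhere
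\]
\end{proof}

The second lemma will let us take approximate fractional powers of a polynomial. It is a version of Demailly's construction \cite{demailly}.

\begin{lem}\label{root}
Let $0<r\le1/2$ and $0\le\Delta_i\le1/r$. Let $\phi$ be plurisubharmonic on $\C^{n+1}$ with
\begin{equation}\label{growth}
|\phi(z)-\phi(z')|\le\sum_i\Delta_i\log(1+|z_i-z_i'|/r)\qquad\text{for all }z,z'.
\end{equation}
There is a real polynomial $K$, positive on $\R^{n+1}$ and of degree at most $C\Delta_i$ in $z_i$, such that $|\log K-\phi|\le C\log(1/r)$ on $[-9,9]^{n+1}$.
\end{lem}

\begin{proof}
Set to zero every variable with $\Delta_i<1$. This changes $\phi$ on the cube by at most $C\log(1/r)$. We work in the remaining $j$ variables, taking $K$ constant if $j=0$.

Consider the entire functions $g$ with
\[
\|g\|_\phi^2=\int_{\C^j}|g|^2e^{-\phi}(1+\|z\|^2)^{-j-2}<\infty.
\]
By \eqref{growth} and the mean value inequality, they are polynomials of degree at most $\Delta_i/2+j+2$ in $z_i$. For an orthonormal basis $(g_l)$, put
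\[
K(z)=\sum_l|g_l(z)|^2=\sup_{\|g\|_\phi\le1}|g(z)|^2.
\]
On $\R^j$ this is a real polynomial of the required degrees. On balls of radius $r^2$ the oscillation of $\phi$ is at most $C$. Hence $K\le Cr^{-4j}e^\phi$ on the cube.

For the lower bound we use H\"ormander's theorem \cite[Theorem 4.4.2]{hormander}: if $\varphi$ is plurisubharmonic and $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\varphi}<\infty$, then $\bar\partial u=\omega$ has a solution with
\[
\int|u|^2e^{-\varphi}(1+\|z\|^2)^{-2}\le\int|\omega|^2e^{-\varphi}.
\]
Take $\varphi=\phi+2j\log\|z-z_0\|$ and $\omega=\bar\partial\chi$, where $\chi$ is a cut-off at scale $r^2$ that equals one near $z_0$. The right side is at most $Cr^{-4}e^{-\phi(z_0)}$. The singularity of the weight forces $u(z_0)=0$. Thus $g=\chi-u$ is entire, $g(z_0)=1$, and $\|g\|_\phi<\infty$. For $z_0$ in the cube we get $\|g\|_\phi^2\le Cr^{-4}e^{-\phi(z_0)}$, so $K(z_0)\ge cr^4e^{\phi(z_0)}$.
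\end{proof}

For a nonconstant polynomial $P$ on $\C^{n+1}$, define
\[
\psi_r(z)=\log\max_{w\in\C^{n+1},\,|w-z|\le r}|P(w)|,\qquad \Omega(z,r)=\psi_{2r}(z)-\psi_r(z).
\]
The function $\psi_r$ is plurisubharmonic. For $r>0$ it satisfies \eqref{growth} with $\Delta_i=\deg_{z_i}P$, by the one-variable growth bound for polynomials. By the three circles theorem, the \emph{doubling index} $\Omega(z,r)$ is nondecreasing in $r$ and at most $\deg P$. If $|z-z'|\le r$, then
\begin{equation}\label{shift}
\Omega(z',r)\le\Omega(z',2r)\le\psi_{8r}(z)-\psi_r(z)\le3\Omega(z,4r).
\end{equation}
The next lemma says that, on average, the doubling index decreases in proportion to the radius. Estimates of this kind go back to Donnelly and Fefferman \cite{df}.

\begin{lem}\label{doubling}
For $z_0\in\R^{n+1}$ and $0<r\le R/2$, the mean of $\psi_r-\psi_0$ over the real cube $|z-z_0|\le R$ is at most $C\,(r/R)\log(R/r)\,\Omega(z_0,4R)$.
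\end{lem}

\begin{proof}
Assume $z_0=0$ and $R=1$. First let $u\le0$ be subharmonic on the disc $|\zeta|<4$, and let $|w|\le1$. The Riesz decomposition and Harnack's inequality give
\[
u(\zeta)=\int_{|\omega|\le3}\log|\zeta-\omega|\,d\nu(\omega)+h(\zeta)\qquad(|\zeta|\le2),
\]
where $|h|$, $|\nabla h|$ and the mass of $\nu\ge0$ are at most $C|u(w)|$. Since $\int_{-1}^1\log(1+r/|t-\omega|)\,dt\le Cr\log(1/r)$, it follows that
\begin{equation}\label{onevar}
\int_{-1}^1|u|\le C|u(w)|,\qquad
\int_{-1}^1\Big(\max_{|\zeta-t|\le r}u(\zeta)-u(t)\Big)dt\le Cr\log(1/r)\,|u(w)|.
\end{equation}

Now let $u_0=\psi_0-\psi_8(0)$, and let $u_i$ be the maximum of $u_{i-1}$ over discs of radius $r$ in the $i$-th variable. These functions are plurisubharmonic, and $u_0\le u_i\le0$ on $|z|<4$. Apply the first inequality of \eqref{onevar} in each variable, starting from a maximum point of $u_0$ on the unit polydisc. This gives
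\[
\int_{[-1,1]^{n+1}}|u_0|\le C(\psi_8(0)-\psi_1(0))\le C\,\Omega(0,4).
\]
The second inequality, averaged over real $w$, gives $\int(u_i-u_{i-1})\le Cr\log(1/r)\int|u_0|$ on the same cube. Sum over $i$, noting that $u_{n+1}-u_0=\psi_r-\psi_0$.
\end{proof}

\subsection{A rational majorant of the distance to a graph}
In the rest of this section $N$ is large in terms of $n$ and $\gamma$. We write $U\la V$ for $U\le V\log^CN$, and use the same notation for bidegrees.

\begin{thm}\label{local}
Suppose that $\min(d,m)\ge N^\gamma$. Let $f:\X\to[-1,1]$ be $1$-Lipschitz, and let $\mathcal G$ be its graph over a nonempty set $E\subset\X$. There is a rational function $F\ge0$ of bidegree $\la(d,m)$ such that
\[
F\ge\dist(\cdot,\mathcal G)^2\ \text{ on }\X\times\R,\qquad
\inf_yF(x,y)<\big(N^\gamma\Phi(d,m)\big)^2\ \text{ for }x\in E.
\]
\end{thm}

We may assume that
\begin{equation}\label{beta}
|f|\le\beta:=\min(1,m/d).
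\end{equation}
Indeed, if $d>m$, there is a polynomial $h$ of degree at most $d/m$ that is $C$-Lipschitz on $\X$ and satisfies $|f-h|\le C\beta$. (Extend $f$, substitute $x_i=2\cos\vartheta_i$ and convolve with a Jackson kernel.) Treat $(f-h)/C'$ and then substitute $(y-h(x))/C'$ for $y$. This substitution is bi-Lipschitz on $\X\times\R$ and preserves the bound $\la(d,m)$.

Put $C_0=(n+1)(n+6)$, fix an integer $S>2C_0/\gamma$, and set
\[
A=\lfloor\Phi^{-1/(S+C_0)}\rfloor,\qquad r_i=A^{-i},\qquad \eps=r_S,\qquad\lambda=d\eps.
\]
Since $N^{-1/n}\le\Phi\le N^{-c}$, we have $N^{c}\le A\le N^{1/S}$. So every fixed positive power of $A$ dominates all logarithmic factors. Moreover
\begin{equation}\label{eps}
A^{C_0}\Phi\le\eps\le2N^{\gamma/2}\Phi\le\beta.
\end{equation}
A \emph{grid cube} is one of the $\eps^{-n}$ closed cubes of side $\eps$ that tile $\X$. The core of the proof is the following statement.

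\begin{prop}\label{round}
Let $\cQ$ be a nonempty family of grid cubes. There are rational functions $w_Q\ge0$, $Q\in\cQ$, with sum one, a common denominator and bidegree $\la(d,m)$, and a subfamily $\cQ'$ with $|\cQ|\la|\cQ'|$, with the following property. For each $Q\in\cQ'$ and all $x$ in a subset of $Q$ of measure at least $c\eps^n$, there is $y$ such that $|y-f(x)|\le2\eps$ and $w_Q\ge1-\eps^2$ within distance $N^{-6}$ of $(x,y)$.
\end{prop}

\begin{proof}
\emph{Step 1: spreading the cubes by translations.}
Write the lower corner of a grid cube as $\xi=\sum_{i=1}^Sr_i\xi_i$, with digits $\xi_i\in\{0,\dots,A-1\}^n$. This makes $\cQ$ the set of leaves of a tree of depth $S$. By dyadic pigeonholing from the leaves upward, there is $\cQ_0\subset\cQ$ with $|\cQ|\la|\cQ_0|$ in whose tree every node of depth $i-1$ has the same number $b_i$ of children.

For each $i$ choose a list $\cT_i$ of $\lceil A^n/b_i\rceil$ digits with the following property:
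\begin{itemize}
\item[$(*)$] for each node of depth $i-1$, each vector arises at most $\log N$ times as the sum of the digit of a child and an entry of $\cT_i$.
\end{itemize}
Independent uniform entries work. Each count is binomial with mean at most $2$, so it reaches $j$ with probability at most $2^j/j!$, and there are at most $N^C$ counts.

An \emph{index} $\iota$ consists of a cube $Q\in\cQ_0$ and an entry $t_i$ of each list. There are $M\asymp\eps^{-n}$ indices. With $t=\sum r_it_i$ and $y_Q=\eps\lfloor f(\xi)/\eps\rfloor$, put
\[
B_\iota=(Q+t)\times[y_Q,y_Q+\eps]\subset[0,2]^n\times[-2\beta,2\beta].
\]
The point $\xi+t$ determines the sequence $(\xi_i+t_i)_i$ up to $2^{nS}$ possibilities. By $(*)$, a given cube therefore equals $B_\iota$ for $\la1$ indices.

\smallskip
\emph{Step 2: the partition.}
Let $\iota$ be a uniformly random index, and let $Z$ be uniform in $B_\iota$. By the polynomial ham sandwich theorem, fewer than $\dim\cP_{d,m}$ finite absolutely continuous measures can be bisected simultaneously by a nonzero element of $\cP_{d,m}$. Iterating as in \cite{gk}, we obtain $P_1,\dots,P_s\in\cP_{d,m}$, with $2^s\asymp N$, such that each of the \emph{cells}
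\[
\{z:\ \sigma_lP_l(z)>0\text{ for all }l\},\qquad\sigma\in\{\pm1\}^s,
\]
contains $Z$ with probability $2^{-s}$. Let $\psi_r$ and $\Omega$ refer to $P=\prod P_l$, and write $\Omega_i(z)=\Omega(z,64r_i)$. We use the following random quantities:
\begin{itemize}
\item $O$ is the cell containing $Z$, and $\pi(\iota,O)$ is the probability of the pair $(\iota,O)$;
\item $\ell$ is the length of the intersection of $O\cap B_\iota$ with the vertical line through $Z$;
\item $k$ is the least power of two that is at least $\max\{1,m\eps,\Omega_S(Z)\}$.
\end{itemize}
The variable $k$ takes $\la1$ values. An event is \emph{typical} if its probability tends to one as $N\to\infty$, uniformly in the data. We shall prove that, typically,
\begin{equation}\label{two}
\ell\le\frac{A^4\eps}{k}\qquad\text{and}\qquad\pi(\iota,O)\ge\frac{A^4}{kN}.
\end{equation}

\smallskip
\emph{Step 3: a large doubling index drops in the vertical direction.}
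Let $\Gamma=A^{1/S}$. We claim that, typically, for every $1\le i\le S$,
\begin{equation}\label{drop}
\Omega_i(Z+h\e)\le\frac{\Gamma}{8A}\,\Omega_{i-1}(Z)\quad\text{for some }h\in[0,r_{i-1}].
\end{equation}
Condition on the first $i-1$ digits and list entries. Since $f$ is Lipschitz, $Z$ lies within $2r_{i-1}$ of a fixed point $z_0$. Suppose that \eqref{drop} fails at $Z$. By two applications of \eqref{shift}, every real $z$ within $r_i$ of the segment $Z+[0,r_{i-1}]\e$ satisfies
\[
\psi_{512r_i}(z)-\psi_0(z)\ge\Omega(z,256r_i)>\frac{\Gamma}{72A}\,\Omega(z_0,16r_{i-1}).
\]
By Lemma~\ref{doubling} with $R=4r_{i-1}$, the points of $\{|z-z_0|\le R\}$ satisfying this inequality have volume $\la r_{i-1}^{n+1}/\Gamma$.

Let $W\subset\R^n$ be the projection of the set where \eqref{drop} fails. The segments have length $r_{i-1}$, so the $r_i$-neighborhood of $W$ has volume $\la r_{i-1}^n/\Gamma$. The value of $\xi_i+t_i$ determines the projection of $Z$ to within $2r_i$. Hence only $\la A^n/\Gamma$ values of $\xi_i+t_i$ allow failure. By $(*)$, each has conditional probability at most $A^{-n}\log N$. The probability of failure is thus $\la1/\Gamma$, which proves the claim.

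\smallskip
\emph{Step 4: cells are vertically short.}
For a polynomial $H\ne0$ and $R>0$, let $\ell_{H,R}(O)$ be the measure of the set of $h\in[-R,R]$ such that $H(\cdot+h\e)$ has a zero in $O$. Suppose that $H$ has bidegree $\la(d/w,m/w)$. Then each translate of $\{H=0\}$ meets $\la N/w$ cells. This follows from Lemma~\ref{count}(ii), and is trivial if $w\la1$. So the expectation of $\ell_{H,R}(O)$ is $\la R/w$, and
\begin{equation}\label{markov}
\ell_{H,R}(O)\le AR/w\quad\text{except with probability}\la1/A.
\end{equation}
Taking $H=y$, $w=m$ and $R=2\beta$ shows that, typically,
\begin{equation}\label{flat}
\ell\le2A/\max(d,m).
\end{equation}

Next let $1\le i\le S$, and let $w\in[1/4,\deg P]$ be an integer power of two. Put $\alpha=w^{-1}\log^2N$. Apply Lemma~\ref{root}, with $r=N^{-2}$, to $\alpha\psi_{128r_i}$ and $\alpha\psi_{64r_i}$. It gives $K_1,K_2$ with $\log(K_1/K_2)=\alpha\Omega_i+O(\log N)$ on $[-9,9]^{n+1}$. The polynomial
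\[
H_{i,w}=K_1-e^{\alpha w}K_2
\]
has bidegree $\la(d/w,m/w)$. On that cube it is positive where $\Omega_i\ge2w$ and negative where $\Omega_i\le w/2$. Typically \eqref{markov} holds for all these $\la1$ polynomials, with $R=2r_{i-1}$.

Assume all these typical events, and suppose that $\Omega_S(Z)>1$. Put $\kappa_i=\Omega_i(Z)/r_i$. Let $i$ be the largest index with $\kappa_i>\Gamma\kappa_{i-1}$, or $i=0$ if there is none. Then $\kappa_S\le A\kappa_i$.

If $i=0$, then $\kappa_0\le s(d+m)$, and \eqref{flat} gives $\ell\le4sA^2/\kappa_S$. If $i\ge1$, choose $w$ with $2w\le\Omega_i(Z)<4w$; this is possible because $\Omega_i(Z)\ge\Omega_S(Z)>1$. By \eqref{drop} and the choice of $i$, some point of $Z+[0,r_{i-1}]\e$ has $\Omega_i<\Omega_i(Z)/8<w/2$. Hence $H_{i,w}$ vanishes on this segment. The zero is within $2r_{i-1}$ of every point of $B_\iota$ on the same vertical line, and so
\[
\ell\le\ell_{H_{i,w},2r_{i-1}}(O)\le\frac{2Ar_{i-1}}w\le\frac{8A^2}{\kappa_i}\le\frac{8A^3}{\kappa_S}.
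\]
In both cases $\ell\,\Omega_S(Z)\le8A^3\eps$. Together with \eqref{flat} and $\ell\le\eps$, this gives the first inequality of \eqref{two}.

\smallskip
\emph{Step 5: cells meet few cubes.}
Let $U_\rho$ be the set of real $z$ with
\[
\sum_{\nu\ne0}\big(\partial^\nu P(z)/\nu!\big)^2\rho^{2(\nu_1+\dots+\nu_{n+1})}<P(z)^2.
\]
This is one polynomial inequality of bidegree $\la(d,m)$. By Parseval's identity, it holds whenever $\psi_\rho(z)-\psi_0(z)<\frac12\log2$. By Cauchy--Schwarz, it implies that $P$ has no complex zero within $c\rho$ of $z$.

Typically $Z\in U_{\eps/(Ak)}$. To see this, let $z_0$ be the center of $B_\iota$ and put $k_0=\max\{1,\Omega(z_0,2\eps)/3\}$. Then $k_0\le k$ by \eqref{shift}, and by Lemma~\ref{doubling} the mean of $\psi_{\eps/(Ak_0)}-\psi_0$ on $B_\iota$ is $\la1/A$.

Fix a possible value of $k$ and put $U=U_{\eps/(Ak)}$. Call a pair $(\iota,O)$ \emph{active} if $B_\iota\cap O\cap U\ne\emptyset$. We count active pairs by the least dimension of a face of $B_\iota$ that meets $O\cap U$, as in Vitushkin's theory of variations \cite{yc}. The cube counts as one of its own faces. Dimension zero gives at most $CM$ pairs. For dimension $a+1$, where $0\le a\le n$, we have two bounds.

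First, points of $U$ in different cells are $c\eps/(Ak)$ apart. So there are at most $CM(Ak)^{a+1}$ pairs.

Second, let $\Pi$ be the affine span of the face. By minimality, $O\cap U$ misses the boundary of the face. The relative interior of the face therefore contains a whole component of $U\cap\Pi$ lying in $O$. This component determines $O$ and leaves $\la1$ choices for $\iota$. There are at most $C\eps^{a-n}$ planes $\Pi$ parallel to $\e$, each with $\la md^a$ bounded components by Lemma~\ref{count}(i). There are at most $C\beta\eps^{a-n}$ other planes, each with $\la d^{a+1}$ bounded components. Since $\beta d\le m$, there are $\la Mm\lambda^a$ pairs.

Now put $b=n-a$. Using a weighted geometric mean and $k\ge m\eps$, we find
\[
\frac{\min\{k^{a+1},m\lambda^a\}}{k\,m\lambda^n}
\le\min\Big\{(m\lambda^{n+ab})^{-1/(a+1)},\ \frac{d}{m\lambda^{b+1}}\Big\}\le A^{-n-6}.
\]
The last inequality follows from $\lambda\ge A^{C_0}d\,\Phi$ and the definition \eqref{Phi}. The term $a=0$ of \eqref{Phi} also gives $1\le A^{-n-6}m\lambda^n$. Since $Mm\lambda^n\asymp N$, the number of active pairs is $\la A^{-5}kN$. Those with $\pi(\iota,O)<A^4/(kN)$ thus have total probability $\la1/A$. Summing over the values of $k$ proves the second inequality of \eqref{two}.

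\smallskip
\emph{Step 6: assigning a cube to each cell.}
Call $(\iota,Z)$ \emph{good} if \eqref{two} holds and $Z\in U_{\eps/(Ak)}$. At a good point, $2^s\pi(\iota,O)\ge c\,\ell/\eps$. Label the cells independently, giving $O$ the label $\iota$ with probability $2^s\pi(\iota,O)$. Say that $(\iota,x)$ is \emph{served} if some good point of $B_\iota$ above $x$ lies in a cell labelled $\iota$.

Suppose that a fraction $g$ of the vertical segment of $B_\iota$ above $x$ is good. The numbers $2^s\pi(\iota,O)$, summed over the cells containing these good points, add up to at least $cg$. Hence $(\iota,x)$ is served with probability at least $1-e^{-cg}$. The mean of $g$ tends to one. So for some labelling and some choice of $(t_i)$, the served points occupy a fraction at least $c$ of $\bigcup_{Q\in\cQ_0}(Q+t)$. It follows that they occupy a fraction at least $c$ of $Q+t$ for all $Q$ in a family $\cQ'$ with $|\cQ'|\ge c|\cQ_0|$.

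\smallskip
\emph{Step 7: rational weights.}
Let $z$ be a good point. Since $c\eps/(Ak)\ge N^{-3}$, no $P_l$ has a complex zero within $N^{-3}$ of $z$. Factoring $P_l$ on complex lines and using $\deg P_l\le N$ gives $|P_l(z')/P_l(z)-1|\le1/2$ for $|z'-z|\le2N^{-6}$.

Apply Lemma~\ref{root} to the function $\psi_{N^{-6}}$ of $P_l$. We obtain $K_l>0$, of bidegree at most $(Cd,Cm)$, such that $N^{-C}\le|P_l|/K_l\le N^C$ within $N^{-6}$ of every good point. Following Newman \cite{newman}, put
\[
h_l^\pm=\prod_{|j|\le C'\log N}(K_l\pm2^jP_l),\qquad
\chi_l^\pm=\frac{(h_l^\pm)^{2u}}{(h_l^+)^{2u}+(h_l^-)^{2u}},\qquad u=\lceil3\log N\rceil.
\]
The denominator is positive on $\R^{n+1}$. Near a good point with $P_l>0$, every factor of $h_l^-/h_l^+$ has modulus at most one. If $C'$ is large, some $j$ has $2^jP_l/K_l\in[1/2,1]$, and that factor has modulus at most $1/3$. Hence $\chi_l^+\ge1-9^{-u}$ there. The case $P_l<0$ is symmetric.

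Give the cell with signs $\sigma$ the weight $\prod_l\chi_l^{\sigma_l}$. These weights sum to one. Within $N^{-6}$ of a good point, the weight of its cell is at least $1-s9^{-u}\ge1-\eps^2$. Let $w_Q(x,y)$ be the sum, evaluated at $(x+t,y)$, of the weights of the cells whose label has cube $Q$. These functions have the required properties.
\end{proof}

To combine rational functions $F_1,\dots,F_J\ge0$, we use for $\delta>0$ the harmonic mean
\begin{equation}\label{soft}
F=\frac{J}{\sum_j(F_j+\delta^2)^{-1}},\qquad \min_jF_j\le F\le J\big(\min_jF_j+\delta^2\big).
\end{equation}
Its bidegree is at most the sum of the bidegrees of the $F_j$.

\begin{proof}[Proof of Theorem~\ref{local}]
Start with the grid cubes that meet $E$, and choose a point $z_Q\in\mathcal G$ above each of them. Apply Proposition~\ref{round}, remove $\cQ'$, and repeat. After $\la1$ rounds no cube remains.

Choose $\lceil\log^2N\rceil$ independent uniform vectors $t\in[-\eps,\eps]^n$. For a fixed $x\in Q$, each $x+t$ lies with probability at least $c$ in the subset of $Q$ given by the proposition. By a union bound, we can choose the vectors so that this happens for some $t$ at every point of an $N^{-6}$-net of every cube. For each round and each $t$, consider
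\[
(x,y)\mapsto\sum_Qw_Q(x+t,y)\,\|(x,y)-z_Q\|^2.
\]
Each of these $\la1$ functions is at least $\dist(\cdot,\mathcal G)^2$. For every $x\in E$, one of them is at most $C\eps^2$ for some $y$. Combine them by \eqref{soft} with $\delta=\eps$, and use \eqref{eps}.
\end{proof}

\subsection{Proof of Theorem~\ref{main}(a)}
We may assume that $\gamma$ is small and $N$ is large, and it suffices to prove the bound with $N^{4\gamma}$. If $\min(d,m)\le N^{3\gamma}$, it follows from Proposition~\ref{easy} and $\Phi\ge N^{-1/n}$. Otherwise we use Theorem~\ref{local} with the degrees $\lfloor N^{-\gamma}d\rfloor$ and $\lfloor N^{-\gamma}m\rfloor$. It then gives $\inf_yF<\delta^2$ with $\delta=CN^{3\gamma}\Phi(d,m)$.

Let $f\in\cW_q$. Let $f_\delta(x)$ be its mean over the cube $B(x,\delta)$ of center $x$ and radius $\delta$, and put
\[
\mu(x)=1+C\sup_{r\ge\delta}r^{-n}|Df|(B(x,r)).
\]
Then $\|f-f_\delta\|_q\le C\delta$. Bounding the supremum by a sum over dyadic radii gives $\|\mu\|_{L^q(\X)}\la1$. Also
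\begin{equation}\label{haj}
|f_\delta(x)-f_\delta(x')|\le(\mu(x)+\mu(x'))|x-x'|,\qquad
\mu(x')\le(1+|x-x'|/\delta)^n\mu(x).
\end{equation}
The first inequality is the usual consequence of the Poincar\'e inequality and telescoping \cite{hajlasz}; only radii at least $\delta$ occur. The second is immediate.

For $j\ge2$ with $2^j\delta\le1$, let $E_j=\{x\in\X:2^{j-2}\le\mu(x)<2^{j-1}\}$. On $E_j$ the function $2^{-j}f_\delta$ is $1$-Lipschitz, so it has a $1$-Lipschitz extension $\X\to[-1,1]$. For each of the $J\la1$ nonempty sets $E_j$, apply Theorem~\ref{local} and substitute $2^{-j}y$ for $y$. Call the result $F_j$. Combine the $F_j$ by \eqref{soft} into $F=U/V$, and put
\[
p=U-2J\delta^2V.
\]
Its bidegree is $\la N^{-\gamma}(d,m)$, so $p\in\cP_{d,m}$.

If $x\in E_j$, some $y$ has $F_j(x,y)<\delta^2$. Then $p(x,y)<0$ and $|y|\le1+2^j\delta\le2$, so $v_p(x)<0$. By \eqref{neg}, every $y\in\cA_p^\eta(x)$ has $F_l(x,y)<2J\delta^2$ for some $l$. Hence there is $x'\in E_l$ with
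\[
|x-x'|\la\delta,\qquad|y-f_\delta(x')|\la2^l\delta\le4\delta\mu(x').
\]
By \eqref{haj}, $|y-f_\delta(x)|\la\delta\mu(x)$. If $x$ lies in no $E_j$, then $\delta\mu(x)\ge1/4$ and the same bound is trivial. Taking $L^q$ norms gives an error $\la\delta$. \qed

\begin{rem}[No Gibbs phenomenon]
Suppose that $f:\X\to[-1,1]$ is $1$-Lipschitz on each of a fixed number of arbitrary sets covering $\X$, and that $\min(d,m)\ge N^{3\gamma}$. Use these sets in place of the $E_j$, without smoothing or rescaling. The construction then places the whole graph of $\cA_p^\eta$ within $CN^{3\gamma}\Phi$ of the graph of $f$, where $C$ also depends on the number of sets. No regularity of the interfaces is needed.
\end{rem}

\section{The lower bound}\label{sec:lower}

It suffices to bound the $L^1$ error on $\cW_\infty$ from below. The term $b=0$ of \eqref{Phi} is at most the term $a=0$. We therefore fix $a+b=n$ with $b\ge1$, and put
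\[
\lambda_0=\min\{m^{-1/(n+ab)},(d/m)^{1/(b+1)}\}.
\]
Let $L\ge\log(N/\eta)$ be larger than a suitable constant $L_0(n)$. If $a=0$ we allow $\eta=0$ and require only $L\ge\max(\log N,L_0)$. We show that the error is at least $c\eps$, where
\begin{equation}\label{eps2}
\eps\asymp\frac{\lambda_0}{dL^{n+1}}.
\end{equation}
This proves both (b) and (c). Note that $1/\eps\le e^{CL}$.

\subsection{The test functions}
Write $x=(x',x'')\in\R^a\times\R^b$. If $a=0$, take equality in \eqref{eps2} and put $g=0$. If $a\ge1$, let $R=\lceil(m\lambda_0^b)^{1/a}\rceil$. The definition of $\lambda_0$ gives $1\le m\lambda_0^b\le d/\lambda_0$ and
\begin{equation}\label{R}
R^a\asymp m\lambda_0^b,\qquad R\lambda_0^{b+1}\le2.
\end{equation}
Put $K_1=\lceil dL^{n+1}/(\lambda_0R^a)\rceil$, $K_j=K_1R^{j-1}$ and $\eps=1/K_{a+1}$. Then \eqref{eps2} holds. With $T_k$ the Chebyshev polynomials, define
\[
u_j(t)=K_j^{-1}T_{20K_j}(t-\tfrac12),\qquad g(x')=\sum_{j=1}^au_j(x_j).
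\]
On $[0,1]$ we have $|u_j|\le1/K_j$, $|u_j'|\le C$ and $|u_j''|\le C/\eps$. On $[\frac14,\frac34]$ the function $u_j$ runs between $\pm1/K_j$ at least $2K_j$ times, and $|u_j'|\ge c$ wherever $|u_j|\le1/(2K_j)$. Hence there is an $\eps$-separated set $\Xi_j\subset[\frac14,\frac34]$ of $\asymp1/\eps$ points at which
\begin{equation}\label{zeros}
\sin(u_j/\eps)=0,\qquad|u_j'|\ge c.
\end{equation}
For $j>a$, let $\Xi_j\subset[\frac14,\frac34]$ be any $\eps$-separated set of $\asymp1/\eps$ points. Put $\Xi=\prod_j\Xi_j$ and $M=|\Xi|\asymp\eps^{-n}$.

Fix a smooth function $\chi$, supported in $\{|x|<1/2\}$ and equal to one on $\{|x|\le1/4\}$. For $\sigma\in\{\pm1\}^\Xi$, let
\[
f_\sigma(x)=g(x')+\eps\sum_{\xi\in\Xi}\sigma_\xi\,\chi\big((x-\xi)/\eps\big).
\]
Then $f_\sigma/C\in\cW_\infty$. We rescale $y$ and $\Y$ by this constant and work with $f_\sigma$ itself. Let $I_\xi^\pm\subset\Y$ be the two disjoint closed intervals of length $\eps$ centered at $g(\xi')\pm\eps$. For a small constant $c_0$,
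\begin{equation}\label{plateau}
|f_\sigma(x)-g(\xi')-\sigma_\xi\eps|\le\eps/4\qquad\text{when }|x-\xi|\le c_0\eps.
\end{equation}

We shall recover most of $\sigma$ from the restriction of $p$ to a small algebraic set. The next lemma allows us to replace vertical lines by almost vertical arcs. It is the only place where $\eta>0$ is used, and it is not needed if $a=0$.

\begin{lem}\label{stable}
Let $\tau=e^{-C_1L}$ with $C_1=C_1(n)$ large, and let $p\in\cP_{d,m}$. For all $x\in\X$ outside a set of measure at most $1/L$, the following hold on the cube $B(x,\tau)\subset\X$:
\begin{itemize}
\item[(i)] the least minimizer $\hat y$ of $p$ is continuous;
\item[(ii)] each statement ``$\cA_p^\eta\subset I_\xi^\pm$'' holds everywhere or nowhere;
\item[(iii)] $|v_p(x_1)-v_p(x_2)|\le\eta|v_p(x_2)|$ for any two points $x_1,x_2$.
\end{itemize}
\end{lem}

\begin{proof}
Write $v=v_p$. In a fixed number of variables, quantifier elimination and cylindrical decomposition have polynomial complexity \cite{bpr}. So $v$ satisfies a nonzero polynomial equation in $(x,v)$ of degree $\Delta\le e^{CL}$. Moreover, for any $T>0$ there is a hypersurface $\Sigma\supset\partial\X$ of degree at most $e^{CL}$, with $C$ independent of $T$, that has the following property. On each component of $\X\setminus\Sigma$, the functions $v$ and $\hat y$ are analytic, and the statements in (ii) and the statement $\|\nabla v\|\le T|v|$ have constant truth values.

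On almost every line parallel to an axis, $v$ satisfies a nonzero equation of degree at most $\Delta$. Outside a set of at most $C\Delta^2$ complex points, its nonconstant branches are holomorphic and do not vanish. At distance $\rho$ from this set, such a branch is defined on a disc of radius $\rho$, and it takes each value at most $\Delta$ times. The image of $\log v$ therefore contains no disc of radius $\pi(\Delta+1)$. By Bloch's theorem, $|v'/v|\le C\Delta/\rho$. It follows that $\{\|\nabla v\|>T|v|\}$ has measure at most $C\Delta^3/T$. Choose $T\le e^{CL}$ so that this is at most $1/(2L)$.

The $\tau$-neighborhood of $\Sigma$ in $\X$ has measure at most $e^{CL}\tau$ by \cite{wongkew}. Take $C_1$ so large that this is at most $1/(2L)$ and that $e^{2nT\tau}-1\le\eta$. Outside the two exceptional sets, (i) and (ii) hold, and (iii) follows by integrating $\|\nabla v\|\le T|v|$.
\end{proof}

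\subsection{An almost vertical curve}

\begin{lem}\label{curve}
There are $G_1,\dots,G_a\in\R[x',y]$ and a space $\cV\ni y$ of real polynomials of degree at most $e^{CL}$ such that:
\begin{itemize}
\item[(i)] $0$ is a regular value of $G:\C^{a+1}\to\C^a$, and the curve $\{G=0\}$ has finitely many points with any given $y$;
\item[(ii)] for $\xi\in\Xi$, the polynomial $G_j$ has opposite strict signs on the two faces $x_j=\xi_j\pm\tau$ of the box $\{|x'-\xi'|\le\tau,\ |y-g(\xi')|\le2\eps\}$;
\item[(iii)] every element of $\cP_{d,m}$ agrees on $\{G=0\}\times\R^b$ with an element of $\cV$, and $\dim\cV\le CM/L^2$.
\end{itemize}
\end{lem}

\begin{proof}
If $a=0$, the curve is the $y$-axis and $\cV=\cP_{d,m}$ works. Let $a\ge1$. For $1\le j\le a+1$, put
\[
t_j=\big(y-u_1(x_1)-\dots-u_{j-1}(x_{j-1})\big)/\eps.
\]
On the boxes in (ii) we have $|t_j|\le CR^{a+1-j}$. In the identity
\[
\sin(u_j/\eps)=\sin t_j\cos t_{j+1}-\cos t_j\sin t_{j+1},
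\]
replace each $\sin t_i$ and $\cos t_i$ by its Taylor polynomial of degree $\lceil C'LR^{a+1-i}\rceil$. For $C'$ large, the resulting polynomial $G_j$ is within $\tau^2$ of $\sin(u_j/\eps)$ on the boxes. With \eqref{zeros} and $C_1$ large, this gives (ii).

The polynomial $G_j$ has degree at most $CLK_a$ in $x'$ and at most $CLR^a$ in $y$. Give $x_1,\dots,x_a$ weight one and $y$ weight $K_a/R^a$. Then $G_j$ has weighted degree less than some integer $D\le CLK_a$. Add to $G_j$ a tiny nonzero multiple of $x_j^D$, and then a tiny generic constant. This preserves (ii) and ensures (i).

Reducing the powers $x_j^D$ modulo $G_j$ lowers the weighted degree. Every element of $\cP_{d,m}$ thus reduces to a polynomial of degree less than $D$ in each of $x_1,\dots,x_a$, at most $m+dR^a/K_a$ in $y$, and at most $d$ in $x''$. Let $\cV$ be the space of these polynomials. With $\lambda=d\eps$ and $K_a=1/(R\eps)$, we obtain from \eqref{eps2} and \eqref{R}
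\[
\dim\cV\le CD^a\Big(m+\frac{dR^a}{K_a}\Big)d^b
\le CL^a\eps^{-n}\big(mR^{-a}+\lambda R\big)\lambda^b\le CML^{a-n-1}.
\]
Since $a\le n-1$, this proves (iii).
\end{proof}

Define the compact sets
\[
Z_\xi^\pm=\{(x',\xi'',y):\ G(x',y)=0,\ |x'-\xi'|\le\tau,\ y\in I_\xi^\pm\}.
\]
They are nonempty by (ii) and the Poincar\'e--Miranda theorem. For $P\in\cV$, put
\[
\delta_\xi(P)=\min_{Z_\xi^-}P-\min_{Z_\xi^+}P.
\]
This is a continuous function of $P$.

\begin{lem}\label{patterns}
On a dense subset of $\cV$, no $\delta_\xi$ vanishes and the vector $(\operatorname{sign}\delta_\xi)_{\xi\in\Xi}$ takes at most $e^{CM/L}$ values.
\end{lem}

\begin{proof}
Fix $\xi$ and set $x''=\xi''$. By Lemma~\ref{curve}(ii), a minimizer on $Z_\xi^\pm$ is either a critical point of $P$ on the curve or has its $y$-coordinate at an endpoint of $I_\xi^\pm$. Consider the complex triples $(P,z,\tilde z)$ such that $z$ and $\tilde z$ lie on the curve, each satisfies this alternative, and $P(z)=P(\tilde z)$. They form a variety defined by $2a+3$ equations of degree at most $e^{CL}$. By B\'ezout's inequality \cite{heintz}, the degrees of its irreducible components sum to at most $e^{CL}$. Discard the components contained in $\{y=\tilde y\}$. Since $I_\xi^+\cap I_\xi^-=\emptyset$, the projections of the others to $\cV\otimes\C$ still cover $\{\delta_\xi=0\}$.

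None of these projections is dense. Otherwise there would be a local holomorphic section $z(P),\tilde z(P)$ with $y(P)\ne\tilde y(P)$. Each of the two points is either always critical or, by Lemma~\ref{curve}(i), constant. Differentiating $P(z(P))=P(\tilde z(P))$ in the direction of the polynomial $y\in\cV$ then gives $y(P)=\tilde y(P)$, a contradiction.

Linear projection does not increase degree, and a proper subvariety lies in a hypersurface of no larger degree \cite{heintz}. Hence all the sets $\{\delta_\xi=0\}$ lie in one real hypersurface of degree $\Delta\le e^{CL}$. Its complement has at most $(C\Delta)^{\dim\cV}\le e^{CM/L}$ components \cite{warren}, and the signs are constant on each.
\end{proof}

\subsection{Proof of Theorem~\ref{main}(b) and (c)}
Suppose that every $f_\sigma$ is approximated with $L^1$ error at most $c_1\eps$ by some $p\in\cP_{d,m}$. The pointwise error then exceeds $\eps/4$ only on a set of measure at most $4c_1$. The cubes in \eqref{plateau} are disjoint and have total measure at least $c$. Take $c_1$ small and $L_0$ large. By averaging, there is $t$ with $|t|\le c_0\eps$ such that for at least $9M/10$ points $\xi\in\Xi$,
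\[
\cA_p^\eta(\xi+t)\subset I_\xi^{\sigma_\xi}
\]
and, if $a\ge1$, Lemma~\ref{stable} applies at $\xi+t$. Let $P\in\cV$ agree with $p(x+t,y)$ on $\{G=0\}\times\R^b$. We claim that $\operatorname{sign}\delta_\xi(P)=\sigma_\xi$ at these points.

This is clear if $a=0$. Let $a\ge1$ and, by symmetry, $\sigma_\xi=+1$. By Lemma~\ref{stable}(i) and (ii), $\hat y$ is continuous on $B(\xi+t,\tau)$ and takes values in $I_\xi^+$. Apply the Poincar\'e--Miranda theorem to
\[
x'\mapsto G\big(x',\hat y((x',\xi'')+t)\big).
\]
It yields a point of $Z_\xi^+$ at which $P=v_p(x_1)$, for some $x_1\in B(\xi+t,\tau)$. The minimum of $P$ on $Z_\xi^-$ equals $p(x_2,y)$ for some $x_2$ in the same cube and some $y\in I_\xi^-$. This $y$ is not in $\cA_p^\eta(x_2)$. By Lemma~\ref{stable}(iii),
\[
\min_{Z_\xi^-}P>v_p(x_2)+\eta|v_p(x_2)|\ge v_p(x_1)\ge\min_{Z_\xi^+}P,
\]
which proves the claim.

A small perturbation of $P$ preserves these strict signs. So every $\sigma$ is within Hamming distance $M/10$ of one of the vectors in Lemma~\ref{patterns}. A Hamming ball of this radius has at most $2^{M/2}$ elements. Therefore $2^{M/2}\le e^{CM/L}$, which is false if $L_0$ is large. \qed

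\section{Discussion and conclusion}\label{sec:end}

Theorem~\ref{main} identifies the worst-case exponent of the polynomial argmin on first-order classes, for all degrees and any fixed positive tolerance. The splitting $n=a+b$ in \eqref{Phi} has a geometric meaning. Oscillations of $f$ in $a$ directions limit how much of the degree in $y$ can be concentrated near the graph, and what is left must resolve the details of $f$ in the other $b$ directions. When $n=1$ the two effects cannot occur together, which is why the manifold width is then always attained.

Several questions are not settled here. For exact minimization with $n\ge2$ and both degrees large, we only place the error between $N^{-1/n}$ and $\Phi$, up to factors $N^{o(1)}$. By part (b), improving on $\Phi$ by a power of $N$ would require resolving the minimum to a relative accuracy $\exp(-N^{c})$ for some $c>0$. We have not determined the subpolynomial factors, nor the rates for higher smoothness. Finally, our results concern best approximation. We do not claim that the coefficients of $p$ depend continuously on $f$, or that the semidefinite program of \cite{hkl} finds a polynomial with the optimal rate.

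\end{document}
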